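\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Fix}{\operatorname{Fix}}

\title{On the Wa\.zewski Method and Global Attractivity\\ without Lyapunov Stability in Autonomous and Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polekhin proved that a uniformly Lyapunov stable equilibrium cannot be globally attractive if it lies in a Wa\.zewski set and is joined in it to an exit point. For systems and sets that are autonomous or periodic in time, we remove the stability assumption in two cases. If the phase space is the plane or the two-sphere, nothing is needed in its place. In any dimension, it is enough that the Wa\.zewski condition holds for all initial times and that the Euler characteristic of the set relative to its exit points differs from that of the phase space. In both cases some solution avoids a neighborhood of the equilibrium forever. The set may be unbounded and have an irregular boundary. An explicit planar example shows that both statements fail without periodicity. We apply the results to pendulums with autonomous or periodic feedback, which may be dynamic and delayed.
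\end{abstract}

\section{Introduction}

A feedback law is usually expected to keep nearby solutions close to the target and to bring all the other solutions to it. The second property does not imply the first. Vinograd's planar system \cite{hahn} has an unstable equilibrium that attracts every solution, and so does the equation $\dot\theta=1-\cos\theta$ on the circle. Hence a theorem that excludes global asymptotic stability still allows a controller that makes every solution converge, at the price of large transients.

This applies to the obstruction of Bhat and Bernstein \cite{bb} for vector bundles over closed manifolds. It also applies to the obstruction that Polekhin \cite{pol18,pol19} derived from the Wa\.zewski method \cite{waz}. The general form of the latter is \cite[Theorem 2.13]{pol19}. It concerns an open subset $W$ of the extended phase space $M\times\R$ whose egress points are all strict, and an equilibrium joined in $W$ to such a point. It says that the equilibrium is not globally attractive \emph{provided it is uniformly Lyapunov stable}. Stability is the basis of the proof, because it makes the set of solutions that converge without leaving $W$ open.

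We show that, when the system and $W$ are autonomous or periodic in time, stability is not needed in the following cases.
\begin{itemize}
\item $M$ is the plane or the two-sphere. The other hypotheses of \cite{pol19} are unchanged.
\item The egress condition holds for all initial times, and the Euler characteristic of $W$ relative to its exit points is not equal to $\chi(M)$.
\end{itemize}
In both cases we find a solution that never enters some neighborhood of the equilibrium. The second case contains the autonomous and periodic versions of the three mechanical examples of \cite{pol19}. It extends to compact targets, and to infinite-dimensional systems with a locally compact period map. Periodicity cannot be dropped: we construct a smooth non-periodic planar system that satisfies all the other hypotheses and has a globally attractive, non-uniformly stable equilibrium.

The proofs use the fixed point index. Formulas for this index in terms of exit sets are due to Srzednicki \cite{srz}, for compact periodic blocks, and to Mrozek \cite{mro}, for index pairs. For a smooth vector field on a closed manifold and a compact block, our second case follows from these classical formulas. In the plane, the closest result we know is that of Mor\'on, S\'anchez-Gabites and Sanjurjo \cite{mss}: a connected, compact, isolated invariant set that attracts all orbits of a flow is stable. See also \cite{bss} for flows on surfaces. The use of traces of all iterates in dimension two follows an idea of Franks \cite{fra}. In the setting of \cite{pol19}, however, $W$ is an arbitrary open set, it is unbounded in the mechanical examples, and solutions may merge. Our two main tools are an index formula and a vanishing lemma that hold in this generality.

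Section 2 contains these tools, the main theorems and the counterexamples. Section 3 treats mechanical systems.

\section{Results}

\subsection{The Wa\.zewski method for periodic semi-processes}

Let $M$ be a metric absolute neighborhood retract (ANR), for instance a manifold or a Banach space. Manifolds have no boundary. Homology is singular, with rational coefficients. An Euler characteristic is \emph{defined} if the corresponding total homology is finite-dimensional.

As in \cite{pol19}, a continuous semi-process $\Phi$ is a family of maps $\Phi_{t_0,t}\colon M\to M$, with $t_0\in\R$ and $t\geqslant0$, such that
$$\phi_t(x,t_0)=(\Phi_{t_0,t}(x),t_0+t)$$
is a continuous semi-flow on $M\times\R$. A point $x_0$ is an equilibrium if $\Phi_{t_0,t}(x_0)=x_0$ for all $t_0,t\geqslant0$. It is globally attractive if $\Phi_{0,t}(x)\to x_0$ as $t\to\infty$ for every $x\in M$.

Let $W\subset M\times\R$ be open and put $W_0=\{x\colon (x,0)\in W\}$.

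\begin{definition}
A point $p\in\partial W$ is an \emph{exit point} if $\phi_t(p)\notin\overline W$ for all small $t>0$. The set of exit points is $W^e$, and $\widehat W=W\cup W^e$. The \emph{exit time} of $p\in\widehat W$ is
$$\sigma(p)=\inf\{t\geqslant0\colon\phi_t(p)\notin W\}\in[0,\infty].$$
\end{definition}

We use two forms of the Wa\.zewski condition.
\begin{itemize}
\item[$(\mathrm W)$] If $p\in W$ and $\sigma(p)<\infty$, then $\phi_{\sigma(p)}(p)\in W^e$.
\item[$(\mathrm W_0)$] The same is required only for $p\in W_0\times\{0\}$.
\end{itemize}
Condition $(\mathrm W_0)$ is exactly the hypothesis $W^-=W^{--}$ of \cite[Theorem 2.13]{pol19}. The examples of that paper satisfy $(\mathrm W)$. We say that $K\subset W_0$ is \emph{joined to the exit set} if there is a path $\Gamma\colon[0,1]\to M$ with $\Gamma(0)\in K$, $\Gamma([0,1))\subset W_0$ and $(\Gamma(1),0)\in W^e$.

Wa\.zewski's basic observation is that $\sigma$ is continuous on $\widehat W$ under $(\mathrm W)$, and on $\widehat W\cap\{t=0\}$ under $(\mathrm W_0)$. Indeed, if $\sigma(p)>s$, then the compact arc $\phi_{[0,s]}(p)$ lies in $W$. If $\sigma(p)<s$, then $\phi_{s'}(p)\notin\overline W$ for some $s'<s$. Both properties persist near $p$.

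From now on $(\mathrm W_0)$ is assumed. We write $\sigma(x)=\sigma(x,0)$ and
$$S=\{x\in W_0\colon\sigma(x)=\infty\},\qquad E=W_0\setminus S .$$
The set $E$ is open.

\begin{definition}
The pair $(\Phi,W)$ is \emph{$T$-periodic}, where $T>0$, if $\Phi_{t_0+T,t}=\Phi_{t_0,t}$ and $\tau(W)=W$ for $\tau(x,t)=(x,t+T)$. The \emph{period map} is $f=\Phi_{0,T}$. An \emph{orbit} is a set $\{f^j(x)\colon j\geqslant0\}$.
\end{definition}

An autonomous system with $W=W_0\times\R$ is $T$-periodic for every $T$.

Let $(\Phi,W)$ be $T$-periodic and put $O_k=\{x\in W_0\colon\sigma(x)>kT\}$. This is an open neighborhood of $S$, and $\sigma(f^k(x))=\sigma(x)-kT$ on it. By excision, $f$ defines an endomorphism
$$F\colon H_*(W_0,E)\cong H_*(O_1,O_1\setminus S)\xrightarrow{\ f_*\ }H_*(W_0,E).$$
Its power $F^k$ is induced in the same way by $f^k$ on $O_k$.

For an endomorphism $A$ of a graded vector space $H$, let $H^\infty$ be the direct limit of $H\xrightarrow{A}H\xrightarrow{A}\cdots$. Then $A$ acts on $H^\infty$ as an automorphism. If $H^\infty$ is finite-dimensional, we put
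$$\Lambda(A^k)=\sum_q(-1)^q\operatorname{tr}\bigl(A^k|H_q^\infty\bigr),\qquad k\in\mathbb Z .$$
Direct limits are exact, so $\Lambda$ is additive in long exact sequences.

\begin{lemma}\label{ident}
If $(\Phi,W)$ is $T$-periodic and $(\mathrm W)$ holds, then $H_*^\infty(W_0,E)\cong H_*(\widehat W,W^e)$, and $F$ corresponds to $\tau_*^{-1}$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\{p\in W\colon\sigma(p)=\infty\}$, a closed subset of $\widehat W$. The homotopy $(p,s)\mapsto\phi_{s\sigma(p)}(p)$ retracts $\widehat W\setminus\mathcal S$ onto $W^e$. Together with excision this gives
$$H_*(\widehat W,W^e)\cong H_*(\widehat W,\widehat W\setminus\mathcal S)\cong H_*(W,W\setminus\mathcal S).$$
Singular chains have compact support, so the last space is the direct limit of the spaces $H_*(W^k,W^k\setminus\mathcal S)$, where $W^k=W\cap\{t\leqslant kT\}$.

The set $\{(x,t)\in W^k\colon t+\sigma(x,t)>kT\}$ is an open neighborhood of $\mathcal S\cap W^k$ in $W^k$. The homotopy $\phi_{s(kT-t)}(x,t)$ retracts it onto $W_0\times\{kT\}$ and preserves both $\mathcal S$ and its complement. Hence $x\mapsto(x,kT)$ induces an isomorphism $H_*(W_0,E)\cong H_*(W^k,W^k\setminus\mathcal S)$. Under these isomorphisms the inclusion $W^k\subset W^{k+1}$ induces $F$. Finally, $\tau^{-1}$ takes a class $\alpha$ on level $k$ to the class $\alpha$ on level $k-1$, which is identified with $F\alpha$ on level $k$.
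\end{proof}

\subsection{An index formula and a vanishing lemma}

A continuous map is \emph{locally compact} if every point has a neighborhood whose image has compact closure. On a manifold every continuous map is locally compact. For locally compact maps of ANRs we use the fixed point index, with its additivity and commutativity properties. We also use the Lefschetz--Hopf theorem in the following form \cite[\S\S12, 15, 16]{gd}: if $B$ is an ANR and $g\colon B\to B$ is continuous with image in a compact subset of $B$, then $H_*^\infty(B)$ is finite-dimensional and $\ind(g,B)=\Lambda(g_*)$.

The next lemma is standard in asymptotic fixed point theory (cf.\ \cite{fp}). We include the short proof.

\begin{lemma}\label{lef}
Let $X$ be an ANR and let $g\colon X\to X$ be locally compact. Suppose that the closure of every orbit of $g$ meets a fixed compact set $K$. Then $H_*^\infty(X)$ is finite-dimensional. For every $k\geqslant1$ the set $\Fix g^k$ is compact and $\ind(g^k,X)=\Lambda(g_*^k)$.
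\end{lemma}

\begin{proof}
Choose an open set $V_0\supset K$ such that $C_0=\overline{g(V_0)}$ is compact. The open sets $X_j=\bigcup_{i=0}^{j}g^{-i}(V_0)$ increase and cover $X$, so $C_0\subset X_m$ for some $m$. Suppose that $i<m$ and $C_i\subset X_{m-i}$ is compact. Then $g(C_i\setminus V_0)\subset X_{m-i-1}$. Hence $C_i\setminus V_0$ has an open neighborhood $V_{i+1}$ for which $C_{i+1}=\overline{g(V_{i+1})}$ is a compact subset of $X_{m-i-1}$. The construction ends with $C_m\subset V_0$.

The open set $B=\bigcup V_i$ is mapped into its compact subset $\bigcup C_i$. The sets $g^{-j}(B)$ increase and cover $X$. So $B$ contains all periodic points, and every compact set is mapped into $B$ by an iterate of $g$. The latter gives $H_*^\infty(B)\cong H_*^\infty(X)$. It remains to apply the Lefschetz--Hopf theorem to $g^k|_B$.
\end{proof}

Let $P_k=\Fix f^k\setminus S$. These are the initial values of the $kT$-periodic solutions that are not contained in $W$.

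\begin{proposition}\label{index}
Let $(\Phi,W)$ be $T$-periodic, let $(\mathrm W_0)$ hold, and let $f$ be locally compact. Suppose that the closure of every orbit meets a compact set $K\subset M$, and that the closure of every orbit in $S$ meets a compact set $K_0\subset W_0$. Then $H_*(M)$ and $H^\infty_*(W_0,E)$ are finite-dimensional. For every $k\geqslant1$ the set $P_k$ is compact and open in $\Fix f^k$, and
\begin{equation}\label{formula}
\ind(f^k,P_k)=\chi(M)-\Lambda(F^k).
\end{equation}
\end{proposition}

\begin{proof}
The maps $\Phi_{0,t}$ join $f$ to the identity. By Lemma \ref{lef}, $H_*(M)$ is finite-dimensional and $\ind(f^k,M)=\chi(M)$.

We add a variable that records whether a solution has left $W$. Consider the open subsets
$$Z'=(E\times\R)\cup\bigl(M\times(2,\infty)\bigr),\qquad Z=Z'\cup\bigl(W_0\times(-\infty,1)\bigr)$$
of $M\times\R$. They are ANRs, whatever the boundary of $W$ is. The sets
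$$Z_0=Z\setminus Z'=S\times(-\infty,1),\qquad Z_1=Z\setminus\bigl(O_1\times(-\infty,1)\bigr)$$
are disjoint and closed in $Z$. Choose a continuous function $\eta\colon Z\to[0,3]$ equal to $0$ near $Z_0$ and to $3$ on $Z_1$. Put
$$G(x,s)=(f(x),\eta(x,s)).$$
Then $G(Z_0)\subset S\times\{0\}$ and $G(Z_1)\subset M\times\{3\}\subset Z_1\cap Z'$. At every other point of $Z$ we have $x\in O_1\cap E$, so $G(x,s)\in E\times\R$. Thus $G$ is a locally compact self-map of both $Z$ and $Z'$.

While an orbit of $G$ is in $Z'\setminus Z_1$, the finite number $\sigma(x)$ drops by $T$ at each step. So every orbit in $Z'$ reaches $Z_1$ and then stays in $M\times\{3\}$. Therefore Lemma \ref{lef} applies to $Z'$ with the compact set $K\times\{3\}$, and to $Z$ with $(K\times\{3\})\cup(K_0\times\{0\})$. It follows that $H^\infty_*(Z,Z')$ is finite-dimensional, and that the Lefschetz number of $G^k$ on it is
$$\ind(G^k,Z)-\ind(G^k,Z').$$

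This difference is the index of the compact set $\Fix G^k\cap Z_0=(\Fix f^k\cap S)\times\{0\}$. The set $\Fix f^k\cap S$ equals $\Fix f^k\cap O_k$, so it is also open in $\Fix f^k$. Near the fixed points in $Z_0$ we have $G^k(x,s)=(f^k(x),0)$. By commutativity, the difference equals $\ind(f^k,\Fix f^k\cap S)$.

Excision for the open cover $\{W_0\times(-\infty,1),\,Z'\}$ of $Z$ shows that $x\mapsto(x,0)$ induces an isomorphism $H_*(W_0,E)\cong H_*(Z,Z')$. It conjugates $F$ to $G_*$, because $\eta(x,0)=0$ for $x$ near $S$. Hence $\Lambda(F^k)=\ind(f^k,\Fix f^k\cap S)$, and \eqref{formula} follows by additivity.
\end{proof}

The second tool removes the lowest and the highest degree from $\Lambda(F^k)$. The idea is that a nonzero class of top degree would produce a part of $W$ that no solution can enter.

\begin{lemma}\label{vanish}
Let $M$ be an oriented $n$-manifold, let $(\Phi,W)$ be $T$-periodic, and let $(\mathrm W_0)$ hold. Let $K$ be compact, connected and joined to the exit set, with $K\times\R\subset W$. If the closure of every orbit meets $K$, then $H_q^\infty(W_0,E)=0$ for $q=0$ and for $q\geqslant n$.
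\end{lemma}

\begin{proof}
Let $\Omega$ be the component of $W_0$ that contains $K$. It is open, so every orbit visits it. It meets $E$, because $\sigma(\Gamma(s))\to0$ as $s\to1$. Hence the points of $\Omega$ represent zero in $H_0(W_0,E)$. This space is spanned by the classes $[x]$ with $x\in S$, and $F^j[x]=[f^j(x)]=0$ for some $j$. This settles $q=0$.

Since $S$ is closed in the oriented manifold $W_0$, we have $H_q(W_0,E)=0$ for $q>n$. Moreover, passing to local homology identifies $H_n(W_0,E)$ with the space of locally constant, compactly supported functions on $S$ \cite[VIII.3]{dold}. So it is spanned by the fundamental classes $\alpha_C$ of compact, relatively open sets $C\subset S$. We fix such a set and show that $F^k\alpha_C=0$ for large $k$.

Choose an open set $O\supset C$ whose closure is a compact subset of $W_0$ with $\overline O\cap S=C$. Since $\partial O$ is a compact subset of $E$, there is $L>0$ such that $\sigma<L$ on $\partial O$. Define
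$$D=\{(x,t)\colon x\in O,\ L<t<\sigma(x)\},\qquad e\colon D\to W\cap\{t>L\},\qquad e(x,t)=\phi_t(x,0).$$
Suppose that $e(x_j,t_j)\to p=(y,t)$ with $t>L$. Along a subsequence, $x_j\to x\in\overline O$. Then $\sigma(x)\geqslant t>L$, so $x\in O$, and $p=\phi_t(x,0)$. Either $(x,t)\in D$, or $t=\sigma(x)$ and $p\in W^e$. This shows that $e$ is proper and that
\begin{equation}\label{closure}
\overline{e(D)}\cap\{t>L\}\subset W\cup W^e .
\end{equation}

Let $\mathcal V$ be the component of $W\cap\{t>L\}$ that contains $K\times(L,\infty)$. It contains $\Omega\times\{jT\}$ whenever $jT>L$. Being a proper map of oriented $(n+1)$-manifolds, $e$ has a degree over $\mathcal V$ \cite[VIII.4]{dold}. We claim that this degree is zero.

If it is not, then $\mathcal V\subset e(D)$. Start a solution at the point $\Gamma(1)\notin W_0$ at a moment $kT>L$. At a later multiple of $T$ it is in $\Omega$. Let $p$ be the last point of its trajectory before that moment which is not in $W$. The arc that follows $p$ lies in $\mathcal V$, so $p\in W^e$ by \eqref{closure}. But the solution enters $W$ immediately after $p$. This contradiction proves the claim.

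Now let $y\in S$ and $kT>L$. The solution from $(y,kT)$ stays in $W$ and reaches some $\Omega\times\{jT\}$, so $(y,kT)\in\mathcal V$. Since $e$ preserves $t$, its degree at $(y,kT)$ is the degree at $y$ of its section $f^k\colon O\cap O_k\to W_0$. That degree is the value of the function $F^k\alpha_C$ at $y$. Hence $F^k\alpha_C=0$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
Let $\Phi$ be a continuous semi-process on an $n$-manifold $M$, and let $W\subset M\times\R$ be an open set satisfying $(\mathrm W_0)$. Let $x_0$ be an equilibrium joined to the exit set, with $\{x_0\}\times\R\subset W$. Then $x_0$ is not globally attractive in each of the following cases.
\begin{itemize}
\item[(a)] $(\Phi,W)$ is periodic, and $M=\R^2$ or $M=\mathbb S^2$.
\item[(b)] $(\Phi,W)$ is periodic, $(\mathrm W)$ holds, and the numbers $\chi(\widehat W,W^e)$ and $\chi(M)$ are different or are not both defined.
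\item[(c)] There are an open set $V\ni x_0$ and moments $t_j\to\infty$ such that all solutions starting in $V$ at these moments remain in $W$ forever.
\end{itemize}
In cases (a) and (b), some solution stays outside a neighborhood of $x_0$ for all $t\geqslant0$. In case (c), the initial values of the solutions that remain in $W$ and do not tend to $x_0$ form a set of topological dimension at least $n-1$.
\end{theorem}

Cases (a) and (b) are the main result, and they involve no stability of any kind. Case (c) is a small refinement of Polekhin's argument. It contains \cite[Theorem 2.13]{pol19}, where $x_0$ is uniformly stable and has a neighborhood $U$ with $\overline U\times\R\subset W$.

\begin{proof}
Consider (a) and (b), and put $K=\{x_0\}$. Suppose that the closure of every orbit meets $K$ and that all the sets $P_k$ are empty. Proposition \ref{index}, with $K_0=K$, gives $\Lambda(F^k)=\chi(M)$ for all $k\geqslant1$. Since $F$ is invertible on $H_*^\infty(W_0,E)$, the function $k\mapsto\Lambda(F^k)-\chi(M)$ on $\mathbb Z$ is a finite linear combination of powers $\lambda^k$ of distinct nonzero complex numbers. By the Vandermonde determinant it vanishes identically. For $k=0$ we obtain
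\begin{equation}\label{euler}
\sum_q(-1)^q\dim H_q^\infty(W_0,E)=\chi(M).
\end{equation}
In case (a), Lemma \ref{vanish} shows that the left hand side is $-\dim H_1^\infty(W_0,E)\leqslant0$, whereas $\chi(M)>0$. In case (b), Lemma \ref{ident} shows that the left hand side is $\chi(\widehat W,W^e)$, so both characteristics are defined and equal. In both cases we have a contradiction.

Thus the closure of some orbit misses $x_0$, or some $P_k$ is non-empty. The orbit of a point of $P_k$ is finite and does not contain the fixed point $x_0\in S$. So in either case some orbit lies outside a neighborhood $U_1$ of $x_0$. By continuity, periodicity and the compactness of $[0,T]$, there is a neighborhood $U_2$ of $x_0$ such that a solution that visits $U_2$ is in $U_1$ at the next multiple of $T$. The solution corresponding to our orbit never visits $U_2$.

Consider (c), where we may assume $t_j\geqslant0$. Suppose that $x\in S$ and $\Phi_{0,t_j}(x)\in V$ for some $j$. Then all $y$ near $x$ satisfy $\sigma(y)>t_j$ and $\Phi_{0,t_j}(y)\in V$, so $x$ is an interior point of $S$. In particular, $x_0$ is an interior point. Let $\Omega$ be the component of $W_0$ containing $x_0$, and let $\Sigma\subset S$ be the boundary of $S\cap\Omega$ in $\Omega$. Solutions from $\Sigma$ remain in $W$ and are outside $V$ at all moments $t_j$. Since $\Omega$ meets both $E$ and the interior of $S$, the set $\Sigma$ separates $\Omega$. A set that separates a connected $n$-manifold has dimension at least $n-1$ \cite[Ch.~IV]{hw}.
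\end{proof}

In cases (a) and (b) one cannot require the solution to remain in $W$. For the uncontrolled inverted pendulum, every solution that never falls tends to the upright position.

The first paragraph of the proof uses neither that $K$ is a point nor that it is invariant. In case (b) it does not use that $M$ is a manifold. So it also proves the following statement.

\begin{theorem}\label{compact}
Let $M$ be an ANR, let $(\Phi,W)$ be $T$-periodic with a locally compact period map, and let $(\mathrm W_0)$ hold. Let $K\subset M$ be compact, with $K\times\R\subset W$. Assume one of the following.
\begin{itemize}
\item[(a)] $M=\R^2$ or $M=\mathbb S^2$, and $K$ is connected and joined to the exit set.
\item[(b)] $(\mathrm W)$ holds, and $\chi(\widehat W,W^e)$ and $\chi(M)$ are different or are not both defined.
\end{itemize}
Then the closure of some orbit misses $K$, or for some $k\geqslant1$ there is a $kT$-periodic solution that is not contained in $W$. In particular, not all solutions tend to $K$.
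\end{theorem}

\subsection{Remarks on the hypotheses}

We first show that periodicity is essential in Theorem \ref{main}(a) and (b). The same example shows that the word ``uniformly'' cannot be deleted from \cite[Theorem 2.13]{pol19}.

\begin{proposition}\label{counter}
There are a smooth non-autonomous differential equation on $\R^2$ and a set $W=\Omega\times\R$ satisfying $(\mathrm W)$, with $\chi(\widehat W,W^e)=0$, that have the following property. An equilibrium $x_0\in\Omega$, joined to the exit set, is globally attractive and is Lyapunov stable for every initial moment.
\end{proposition}

\begin{proof}
\emph{Step 1: the motion.} Let $\omega\geqslant20$ be large. The constants in $O(\cdot)$ below do not depend on $\omega$. For $z\in\mathbb C$ write $z+t=re^{i\theta}$ and $R=\sqrt{1+r^2}$, and put
$$\zeta(t;z)=(z+t)e^{i\omega(t-R)}=re^{i\Theta},\qquad\Theta=\theta+\omega(t-R).$$
For each $t$ the map $z\mapsto\zeta$ is a diffeomorphism of $\mathbb C$. So these curves are the solutions of a smooth equation. We have $\dot r=\cos\theta$ and $\dot\theta=-r^{-1}\sin\theta$. For $r\geqslant1$,
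\begin{equation}\label{speed}
\dot\Theta=\omega-\frac{\omega r}{R}\cos\theta-\frac{\sin\theta}{r}
\geqslant\omega-\sqrt{\frac{\omega^2r^2}{R^2}+\frac1{r^2}}
\geqslant\frac1{2\omega}\Bigl(\frac{\omega^2}{R^2}-\frac1{r^2}\Bigr)\geqslant\frac{\omega}{5r^2}.
\end{equation}

\emph{Step 2: the set.} Let
$$\Omega=\{re^{i\Theta}\colon0<\Theta<2\pi,\ \beta>0\},\qquad\beta=\ln\bigl(r\sin(\Theta/2)\bigr).$$
This domain is diffeomorphic to $\R^2$, and its boundary is a smooth curve parametrized by $\Theta$. On $\partial\Omega$,
$$r\dot\beta=\cos\theta+\tfrac12r^2\dot\Theta\cos(\Theta/2).$$
By \eqref{speed}, $\dot\beta$ has the sign of $\cos(\Theta/2)$ when $|\cos(\Theta/2)|>10/\omega$. On the remaining arc of $\partial\Omega$ we have $1\leqslant r\leqslant2$, $\dot\Theta\geqslant\omega/20$ and $\ddot\Theta=O(\omega)$. Hence on this arc
$$\ddot\beta=O(1)+\tfrac12\ddot\Theta\cot(\Theta/2)-\frac{\dot\Theta^2}{4\sin^2(\Theta/2)}\leqslant O(1)-\frac{\omega^2}{1600}<0 .$$
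So all tangencies are external, $(\mathrm W)$ holds, and $W^e=\{\beta=0,\ \dot\beta\leqslant0\}$.

Along the same arc, with $t$ fixed, we have $dr/d\Theta=O(1/\omega)$ and therefore $d\theta/d\Theta=O(1)$. This gives $d(r\dot\beta)/d\Theta\leqslant O(1)-\omega/40<0$. Consequently $W^e=\{\beta=0,\ \Theta\geqslant\Theta_*(t)\}$ for a continuous function $\Theta_*$. Both $W^e$ and $\widehat W$ are contractible, so $\chi(\widehat W,W^e)=0$. Every point of $\Omega$ is joined to the exit set.

\emph{Step 3: every solution ends in $\Omega$.} As $t\to\infty$ we have $r/t\to1$, and $\Theta$ increases to the finite limit $\Theta_\infty=-\omega\operatorname{Re}z$. If $\Theta_\infty\notin2\pi\mathbb Z$, then $r|\sin(\Theta/2)|\to\infty$. Otherwise, \eqref{speed} gives $\Theta_\infty-\Theta\geqslant(1+o(1))\,\omega/(5t)$, and so $\liminf r|\sin(\Theta/2)|\geqslant\omega/10>1$. Thus the compact sets
$$A_j=\{z\colon|z|\leqslant j,\ \zeta(t;z)\in\overline\Omega\text{ for }t\geqslant j\},\qquad j\geqslant1,$$
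cover $\mathbb C$. Since tangencies are external, $\zeta(t;A_j)\subset\Omega$ for $t>j$.

Take a large real $z_0$ with $-\omega z_0\equiv\pi\pmod{2\pi}$, and a small closed disc $\Delta$ centered at $z_0$. For $z\in\Delta$ and $t\geqslant-1$ we have $r>2$, and $\Theta$ lies between its value at $t=-1$ and its limit. Both are close to $-\omega z_0$, so $\zeta(t;z)\in\Omega$. Now change time by an increasing diffeomorphism $\R\to(-1,\infty)$ that is the identity on $[0,\infty)$. The conclusions of Step 2 are preserved, and $\zeta(t;\Delta)\subset\Omega$ for all $t\in\R$.

\emph{Step 4: compression.} Let $y\colon\Omega\to\R^2$ be a diffeomorphism, and write $y(t;z)=y(\zeta(t;z))$. Choose a smooth function $\mu(t)\geqslant1$ such that $|y(t;z)|\leqslant\mu(t)$ for $z\in\Delta$, $t\in\R$, and for $z\in A_j$, $t\geqslant j+1$. This is possible because a bounded time interval involves only finitely many compact sets.

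There is a smooth family of diffeomorphisms $\Psi_t$ of $\R^2$, equal to the identity for $|y|\geqslant3\mu(t)$, such that
$$\Psi_t(y)=\frac{y-y(t;z_0)}{(1+t^2)\mu(t)}\qquad\text{for }|y|\leqslant\mu(t).$$
To obtain it, compose the time-one maps of a constant and of a linear vector field, both cut off between the radii $2\mu(t)$ and $3\mu(t)$. Transfer $\Psi_t$ to $\Omega$ and extend it by the identity to $\mathbb C$.

The curves $\Psi_t(\zeta(t;z))$ are the solutions of a smooth equation that agrees with the previous one near $\partial W$. The point $x_0=\{y=0\}$ is its equilibrium. The estimate $|y|\leqslant2/(1+t^2)$ holds along every solution for large $t$, so $x_0$ is globally attractive. For $z\in\Delta$ the estimate holds for all $t$. Together with continuous dependence on bounded time intervals, this gives Lyapunov stability for every initial moment.
\end{proof}

\begin{remark}
Even for autonomous systems, some topological restriction is needed. On the cylinder, take $\dot\theta=1-\cos\theta$, $\dot y=-y$ and $W_0=\{|\theta|<1\}$. Condition $(\mathrm W)$ holds, the origin is globally attractive, and both Euler characteristics are zero.

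Case (a) also does not extend to $\R^3$. In cylindrical coordinates, take the field $\dot r=r(1-r^2)$, $\dot\theta=1$, $\dot z=-z$, and the following subset of the half-plane $\theta=0$:
$$J=\{r=0,\ 0\leqslant z\leqslant1\}\cup\{r\leqslant\tfrac12,\ z=1\}\cup\{\tfrac12\leqslant r\leqslant\tfrac32,\ |z|\leqslant1\}.$$
Multiply the field by a smooth non-negative function that vanishes exactly on $J$ and makes the field complete. Every solution now tends to a point of $J$.

Every non-constant trajectory, followed backwards, leaves a fixed small neighborhood of $J$. If it ends on the rectangle, this happens within half a turn. Otherwise it happens because $|z|$ grows. So $J$ is an isolated invariant set, and it has an arbitrarily small isolating block $N$ \cite{ce}. The set $W=\operatorname{int}N\times\R$ satisfies $(\mathrm W)$. Solutions that start near the origin in the plane $z=0$ join $J$ to the exit set. Finally, $J$ is cellular, so collapsing it to a point gives a continuous flow on $\R^3/J\cong\R^3$ with a globally attractive equilibrium.
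\end{remark}

\section{Examples}

\subsection{Mechanical systems with dynamic and delayed feedback}

Consider a mechanical system with configuration manifold $Q$ and a controller with internal state $y\in\R^m$, $m\geqslant0$. The state $(q,\dot q,y)$ lies in $X=TQ\times\R^m$. The right hand side is $T$-periodic in time and may depend on the history of the state on $[t-h,t]$. Replacing $T$ by a multiple, we assume $0\leqslant h\leqslant T$.

We assume that the solutions define a continuous semi-process on the ANR $M=C([-h,0],X)$, which is $X$ itself when $h=0$. If $h>0$, we also assume that the right hand side is bounded on histories with values in any given compact set. By the Arzel\`a--Ascoli theorem, the period map is then locally compact.

Let $\rho\colon Q\to\R$ be a smooth function with regular value $0$. We regard $Q_+=\{\rho\geqslant0\}$ as the set of fallen configurations. Suppose that along every solution $\rho(q(t))$ is $C^2$ near its zeros, and that
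\begin{equation}\label{fall}
\rho=\dot\rho=0\quad\Longrightarrow\quad\ddot\rho>0 .
\end{equation}

\begin{corollary}\label{mech}
Under these assumptions, let $\chi(Q_+)$ be defined and nonzero. If all solutions eventually remain in one compact subset of $X$, then there is a $T$-periodic solution that visits $\{\rho>0\}$. In particular, no compact subset of $\{\rho<0\}\subset X$ attracts all solutions, whether it is stable or not.
\end{corollary}

\begin{proof}
Define $W$ by the inequality $\rho<0$ for the current configuration. By \eqref{fall}, condition $(\mathrm W)$ holds and $W^e=\{\rho=0,\ \dot\rho\geqslant0\}$.

All orbits eventually remain in a compact set $K\subset M$; for $h>0$ this follows from the Arzel\`a--Ascoli theorem. A solution that starts in $\overline S$ satisfies $\rho\leqslant0$ for $t\geqslant0$, and hence $\rho<0$ for $t>0$ by \eqref{fall}. So $K_0=f(K\cap\overline S)$ is a compact subset of $W_0$ that meets every orbit in $S$. Thus Proposition \ref{index} applies.

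Contract each history to its current value, and then scale $\dot q$, $y$ and $t$ to zero. This deforms $M$ to $Q$, and $(\widehat W,W^e)$ to $(\{\rho\leqslant0\},\{\rho=0\})$. By excision, $\chi(\widehat W,W^e)=\chi(Q)-\chi(Q_+)$. The shift $\tau$ is homotopic to the identity of the pair, so $\Lambda(F)$ equals this number by Lemma \ref{ident}. Formula \eqref{formula} becomes
$$\ind(f,P_1)=\chi(Q_+)\neq0 .$$
So some $T$-periodic solution is not contained in $\{\rho<0\}$. By \eqref{fall}, it visits $\{\rho>0\}$. For the last assertion, apply this to a compact neighborhood of the attracting set.
\end{proof}

In the examples below we use the equations of \cite{pol19}. The feedback is of any kind allowed above.

\subsection{The inverted pendulum}

Let
$$\ddot\varphi=(u+w(t))\sin\varphi-\cos\varphi+v,$$
where $u$ is the controlled acceleration of the pivot, $v$ is a control torque, and $w$ is a $T$-periodic disturbance. Take $Q=\R$ and $\rho=\varphi-\pi$. Condition \eqref{fall} says that $v>-1$ whenever $(\varphi,\dot\varphi)=(\pi,0)$. The set $Q_+$ is a ray, so $\chi(Q_+)=1$. Hence the upright equilibrium $\varphi=\pi/2$ cannot be globally attractive. Stability is not assumed, and the torque is restricted at only one of the two horizontal positions.

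For $Q=\mathbb S^1$ take $\rho=-\sin\varphi$, and require also $v<1$ at $(0,0)$. Then $Q_+$ is an arc, and the same conclusion holds.

\subsection{The Furuta pendulum and the wheeled pendulum}

For the Furuta pendulum, $Q=\R^2$, and $\varphi$ is measured from the upward vertical. At $\varphi=\pi/2$ the equation of the rod gives $\ddot\varphi=g/l$ for every torque on the base. So \eqref{fall} holds for $\rho=\varphi-\pi/2$, and $Q_+$ is a half-plane.

For the wheeled pendulum, $Q=\R$. At $\varphi=\pi/2$ we have $ml^2\ddot\varphi=mgl+u$, where $m$ and $l$ are the mass and length of the pendulum. So \eqref{fall} holds for the same $\rho$ if $u>-mgl$ whenever $(\varphi,\dot\varphi)=(\pi/2,0)$.

In both systems $\chi(Q_+)=1$. Therefore every feedback of the above kind that brings all solutions into a compact set and keeps them there produces a periodic motion in which the rod goes past the horizontal.

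\section{Conclusion}

For autonomous and periodic systems, a Wa\.zewski set can exclude convergence itself, and not only convergence combined with stability. In the plane this happens under the remaining hypotheses of \cite{pol19}. In higher dimensions it happens when $(\mathrm W)$ holds and two Euler characteristics differ. For the mechanical systems of Section 3, their difference is the Euler characteristic of the set of fallen configurations.

Proposition \ref{counter} shows that no such statement holds for arbitrary dependence on time. We do not know whether Theorem \ref{main}(a) and (b) have analogues for almost periodic systems.

\end{document}
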